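\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\UP}{\vdash_{\mathrm{UP}}}

\begin{document}

\title{Short Proofs for the Modular Translation of Pseudo-Boolean
Constraints to CNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Pseudo-Boolean equality requires a weighted sum of $n$ Boolean literals to
take a given value $b$. Aavani, Mitchell and Ternovska translate such an
equality into CNF by translating its reductions modulo several small
integers.

This paper gives short, self-contained proofs that the translation is correct
and that it can be given size $O(n\log^2 S)$, where the weights are positive
integers with sum $S\ge2$. Neither the prime number theorem nor any rule for
combining congruences is used. Correctness is proved when $0\le b\le S$, the
least common multiple of the moduli exceeds $S$, and the modular translations
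have separate auxiliary variables and admit a common input. The original
statement omits the bound on $b$ and the common input, and we show that it
fails without either.

We also shorten the proof of the accompanying hardness result for
polynomial-time encodings.
\end{abstract}

\section{Introduction}\label{Introduction}

A Pseudo-Boolean constraint (PB-constraint) compares a weighted sum of Boolean
literals with an integer. We consider equalities
\begin{equation}\label{PB}
 Q:\quad a_1l_1+\cdots+a_nl_n=b,
\end{equation}
where the $a_i$ are positive integers, and we write $S=\sum a_i$. Reading $Q$
modulo a positive integer $M$ gives the \emph{PBMod-constraint}
\[
 Q[M]:\quad a_1l_1+\cdots+a_nl_n\equiv b \pmod M .
\]
When $M$ is small, $Q[M]$ is easy to express by clauses, because its partial
sums take at most $M$ values modulo $M$.

The main theorem of Aavani, Mitchell and Ternovska \cite[Theorem~1]{AMT} says
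that translations of $Q[M_1],\dots,Q[M_m]$ combine into a translation of $Q$
when $\lcm(M_1,\dots,M_m)>S$. Its quantitative form \cite[Theorem~2]{AMT}
gives a CNF of size $O(n(\log n+\log a_{\max})^2)$, where
$a_{\max}=\max a_i$. The first result is obtained there through two lemmas and
a proposition on solution sets of congruences. The second is obtained from the
prime number theorem.

We prove both by looking at one integer, the error
$d=|\sum a_il_i-b|$. If an assignment satisfies all the congruences but not
$Q$, then $d$ is a positive common multiple of the moduli, and $d\le S$
provided that $0\le b\le S$. The main theorem therefore follows from the
meaning of the word \emph{least}. For the size bound we take a block of
consecutive integers as moduli, and a classical one-line integral shows that
their common multiples are too large to equal $d$.

Read literally, the main theorem of \cite{AMT} is false, for two minor
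reasons. It allows $b>S$, and its definition of validity allows the modular
translations to contradict one another. We give a counterexample for each and
prove the corrected statement, for arbitrary moduli with least common multiple
above $S$ and for any method of translating the PBMod-constraints.

Section~\ref{Background} contains the definitions. The main theorem is proved
in Section~\ref{Method} and the size bound in Section~\ref{Modular}.
Section~\ref{Previous} compares the proofs with earlier ones and gives the
sources of the ideas. Section~\ref{Propagation} shortens the proof of the
remaining theorem of \cite{AMT}, a hardness result for polynomial-time
encodings. The appendix recovers the size bound for the prime moduli used in
\cite{AMT}.

\section{Background}\label{Background}

The terminology below is that of \cite{AMT}, apart from the notion of a total
translation.

\subsection{Notations}

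Let $X$ be the set of variables of $Q$. An \emph{input} is an assignment of
truth values to all of $X$. In sums, a true literal counts as $1$ and a false
literal as $0$. A \emph{model} of a set of clauses is an assignment to all the
variables under consideration that satisfies every clause. Logarithms are to
base $2$.

\subsection{Valid Translation}

\begin{definition}
Let $F$ be a constraint on $X$, and let $C$ be a set of clauses on $X$ and on
some auxiliary variables, one of which is $v$. The pair $\langle v,C\rangle$
is a \emph{valid translation} of $F$ if $C$ has a model and, in every model of
$C$, the variable $v$ is true exactly when $F$ holds.

We say that $C$ \emph{admits} an input if that input extends to a model of
$C$. A valid translation is \emph{total} if it admits every input.
\end{definition}

Translations obtained from circuits by Tseitin's transformation \cite{Tseitin}
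are total. If $b<0$ or $b>S$, then $Q$ has no solution and
$\langle v,\{\{\lnot v\}\}\rangle$ is a total translation of it. So only the
range $0\le b\le S$ needs attention.

\subsection{Unit Propagation}

Unit propagation (UP) derives a literal of a clause once the negations of all
its other literals have been derived. It derives $\bot$ once the negations of
all the literals of some clause have been derived. It runs in polynomial time.
A valid translation $\langle v,C\rangle$ of $Q$ is \emph{UP-detectable} if
\[
 Q\models\bot\iff C\land v\UP\bot ,
\]
and it is \emph{UP-inferable} if, for every literal $l$ on $X$,
\[
 Q\models l\iff C\land v\UP l .
\]
These notions are needed only in Section~\ref{Propagation}.

\section{The Modular Method}\label{Method}

Suppose that $\langle v_j,C_j\rangle$ is a valid translation of $Q[M_j]$ for
$j=1,\dots,m$. As usual, the auxiliary variables are named so that no two of
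these translations share one. Let $v$ be a new variable, and express
$v\Leftrightarrow v_1\land\cdots\land v_m$ by the set $C'$ of clauses
\[
 \{\lnot v,v_1\},\ \dots,\ \{\lnot v,v_m\},\
 \{v,\lnot v_1,\dots,\lnot v_m\}.
\]
Put $C=C_1\cup\cdots\cup C_m\cup C'$.

\begin{theorem}\label{Main}
Let $0\le b\le S$ and $\lcm(M_1,\dots,M_m)>S$. Then:
\begin{enumerate}
\item in every model of $C$, the variable $v$ is true exactly when $Q$ holds;
\item $C$ admits exactly the inputs that are admitted by all the $C_j$.
\end{enumerate}
Consequently $\langle v,C\rangle$ is a valid translation of $Q$ if and only if
the $C_j$ admit a common input. It is total if all the
$\langle v_j,C_j\rangle$ are total.
\end{theorem}

\begin{proof}
Take a model of $C$ and let $d=|\sum a_il_i-b|$. Then $v$ is true exactly when
every $v_j$ is true, that is, when $d$ is a common multiple of the $M_j$. Both
$\sum a_il_i$ and $b$ lie in $[0,S]$, so $d\le S$. The least positive common
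multiple exceeds $S$, so $d$ is a common multiple exactly when $d=0$. This
proves~1.

Models of the $C_j$ that extend the same input can be joined, since they share
no other variable, and setting $v=v_1\land\cdots\land v_m$ then satisfies
$C'$. Conversely, a model of $C$ satisfies every $C_j$. This proves~2. \qed
\end{proof}

The statement in \cite{AMT} asserts validity without requiring $b\le S$ or a
common input. Neither requirement can be dropped.

\begin{example}
Let $Q$ be $x=3$, with the single modulus $2>S=1$. The input $x=1$ satisfies
$Q[2]$ but not $Q$. So a total translation of $Q[2]$ yields an invalid
translation of $Q$.

Now let $Q$ be $x=1$, with moduli $2$ and $3$. The pairs
$\langle v_1,\{\{x\},\{v_1\}\}\rangle$ and
$\langle v_2,\{\{\lnot x\},\{\lnot v_2\}\}\rangle$ are valid translations of
$Q[2]$ and $Q[3]$, but the union of their clauses has no model.
\end{example}

To obtain a small CNF from Theorem~\ref{Main}, we need small moduli with a
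large least common multiple. The next lemma supplies them. Its proof is the
classical argument of Gelfond and Schnirelman (see \cite{Pritsker}) and of
Nair \cite{Nair}.

\begin{lemma}\label{Block}
Let $k\ge1$. Every positive common multiple $d$ of $k+1,\dots,2k+1$ exceeds
$4^k$.
\end{lemma}

\begin{proof}
By the binomial theorem,
\[
 d\int_0^1 t^k(1-t)^k\,\mathrm{d}t
 =\sum_{j=0}^k(-1)^j\binom kj\frac{d}{k+1+j}.
\]
The right-hand side is an integer. The left-hand side lies strictly between
$0$ and $d/4^k$, because $0<t(1-t)<1/4$ at all but three points of $[0,1]$.
Hence $d/4^k>1$. \qed
\end{proof}

\section{Encoding the Modular Constraints}\label{Modular}

It remains to translate each $Q[M]$ and to count.

\subsection{Translation Using Dynamic Programming}

We use the dynamic programming, or BDD, translation of
\cite[Section~4.1]{AMT}. It has a variable $D^i_r$ for each $1\le i\le n$ and
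each residue $r$ modulo $M$. The symbol $D^0_r$ is the constant true for
$r=0$ and the constant false otherwise. Let $C_M$ consist of the following
conditions, for all $i$ and $r$, with subscripts read modulo $M$:
\begin{equation}\label{Step}
 l_i\Rightarrow\bigl(D^i_r\Leftrightarrow D^{i-1}_{r-a_i}\bigr),\qquad
 \lnot l_i\Rightarrow\bigl(D^i_r\Leftrightarrow D^{i-1}_r\bigr).
\end{equation}
A condition $p\Rightarrow(q\Leftrightarrow s)$ stands for the clauses
$\{\lnot p,\lnot q,s\}$ and $\{\lnot p,q,\lnot s\}$, with constants simplified
away. Thus $C_M$ has $nM$ auxiliary variables and at most $4nM$ clauses, each
with at most three literals.

\begin{proposition}\label{DP}
The pair $\langle D^n_b,C_M\rangle$ is a total translation of $Q[M]$.
\end{proposition}

\begin{proof}
Once an input is fixed, (\ref{Step}) says precisely that
$D^i_r=D^{i-1}_{r-a_il_i}$ for all $i$ and $r$. So the input extends to exactly
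one model. By induction on $i$, the variable $D^i_r$ is true in this model
exactly when $a_1l_1+\cdots+a_il_i\equiv r\pmod M$. \qed
\end{proof}

The optional clauses of \cite{AMT}, which say that exactly one $D^i_r$ is true
for each $i$, follow from (\ref{Step}) and are not included.

\subsection{Size of the Translation}

\begin{theorem}\label{Size}
Let $S\ge2$, $0\le b\le S$ and $k=\lceil\frac12\log S\rceil$. With the moduli
$k+1,\dots,2k+1$ and the clause sets $C_M$, the construction of
Section~\ref{Method} gives a total translation of $Q$. Its numbers of
variables, clauses and literal occurrences are all $O(n\log^2S)$, and hence
\[
 O\bigl(n(\log n+\log a_{\max})^2\bigr).
\]
If $S\ge64$, it has at most $n\log^2S$ auxiliary variables.
\end{theorem}

\begin{proof}
By Lemma~\ref{Block}, the least common multiple of the moduli exceeds
$4^k\ge S$. So Theorem~\ref{Main} and Proposition~\ref{DP} give a total
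translation.

If $m$ moduli have sum $W$, the construction has $nW+1$ auxiliary variables,
at most $4nW+m+1$ clauses and at most $12nW+3m+1$ literal occurrences. Here
$m\le W=(k+1)(3k+2)/2=O(\log^2S)$, and $S\le na_{\max}$.

For the last claim put $\sigma=\log S\ge6$. Since $k\le\sigma/2+1$,
\[
 W+1\le\frac{(\sigma+4)(3\sigma+10)}8+1
 =\sigma^2-\frac{(\sigma-6)(5\sigma+8)}8\le\sigma^2 ,
\]
and therefore $nW+1\le n\sigma^2$. \qed
\end{proof}

The bound $n\log^2S$, with constant $1$, is stated in \cite{AMT} without a
lower limit on $S$. Some limit is needed for this count: when $S=2$, any
admissible moduli have sum at least $3$, while $\log^2S=1$.

\begin{example}
For $3x_1+5x_2+7x_3=8$ we have $S=15$ and $k=2$. The moduli are $3,4,5$, and
the constraints to be translated are
\begin{align*}
 2x_2+x_3&\equiv2\pmod3,\\
 3x_1+x_2+3x_3&\equiv0\pmod4,\\
 3x_1+2x_3&\equiv3\pmod5.
\end{align*}
Their only common solution is $(x_1,x_2,x_3)=(1,1,0)$, which is also the only
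solution of the equality.
\end{example}

\section{Previous Work}\label{Previous}

\subsection{Modular Encodings}

The modular method, the clauses (\ref{Step}) and the three theorems of this
paper, up to the corrections noted, are due to Aavani, Mitchell and Ternovska
\cite{AMT}. They returned to the method in \cite{AMT13}; our comparisons refer
to the text of \cite{AMT}. Fekete and Codish \cite{FC} also decompose
PB-constraints by residues, and study the choice of moduli.

The proof of the main theorem in \cite{AMT} first shows that one large modulus
preserves the solution set. It then shows that two congruences amount to one
modulo their least common multiple, which rests on the fact that the least
common multiple \emph{divides} every common multiple. Finally it passes from
two moduli to $m$. The proof of Theorem~\ref{Main} needs only that the least
common multiple is \emph{at most} every positive common multiple, which is its
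definition. The original argument is already elementary, so the saving at this
step is modest. The larger savings are in the other two theorems.

\subsection{Bounds on the Moduli}

For prime moduli, \cite{AMT} derives the required estimates from the prime
number theorem. That paper also suggests the moduli $2,\dots,K$, quoting the
bound $\lcm(1,\dots,K)\ge2^{K-1}$ from Farhi \cite{Farhi}, whose proof uses
Kummer's theorem on binomial coefficients. So the idea of using consecutive
moduli is already in \cite{AMT}. Chan and Norrish \cite{CN} prove the same
bound with a variant of Leibniz's harmonic triangle.

We claim no novelty for Lemma~\ref{Block}. We have only chosen the moduli to be
exactly the denominators that occur in the Gelfond--Schnirelman integral, so
that the integral is all the number theory the translation needs.

\subsection{Other Encodings}

Translations through BDDs are studied in \cite{BBR06,ES,Abio}. Adder circuits
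\cite{Warners,ES} give CNFs that are asymptotically smaller than the bound of
Theorem~\ref{Size}. The point of that theorem is that the bound is met by a
conjunction of small modular BDDs. For inequalities, Bailleux, Boufkhad and
Roussel \cite{BBR09} give a polynomial-size encoding on which unit propagation
maintains generalized arc-consistency.

\subsection{Summary}

Table~\ref{Comparison} lists what each proof relies on.

\begin{table}
\caption{Ingredients of the proofs}\label{Comparison}
\centering
\begin{tabular}{p{2cm}p{5cm}p{4.4cm}}
\hline
Result & In \cite{AMT} & Here\\
\hline
Theorem~\ref{Main} & Two lemmas and a proposition on congruences
 & The definition of the least common multiple\\
Theorem~\ref{Size} & The prime number theorem & One integral\\
Theorem~\ref{Hard} & Subset Sum, Unique SAT, and a reduction that is omitted
 & Subset Sum and one extra variable\\
\hline
\end{tabular}
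\end{table}

\section{Limits of Unit Propagation}\label{Propagation}

We now turn to \cite[Theorem~3]{AMT}. Its second half is argued there through
the hardness of Unique SAT and a reduction that preserves uniqueness of
solutions. Adding one term to the constraint makes both unnecessary. The
argument for the first half is that of \cite{AMT}.

\begin{theorem}\label{Hard}
Unless $\mathrm{P}=\mathrm{coNP}$, no polynomial-time algorithm produces a
UP-detectable translation of every constraint of the form (\ref{PB}), and none
produces a UP-inferable translation of every such constraint.
\end{theorem}

\begin{proof}
Deciding whether $Q:\sum a_ix_i=b$ has no solution, for positive integers $a_i$
and $b$ written in binary, is coNP-complete \cite{Karp}. Running UP on a
UP-detectable translation of $Q$ decides this question.

For the second claim, take a new variable $y$ and consider
\[
 Q':\quad a_1x_1+\cdots+a_nx_n+by=b .
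\]
The solutions of $Q'$ with $y=0$ are the solutions of $Q$. So $Q$ has no
solution exactly when $Q'\models y$, and running UP on a UP-inferable
translation of $Q'$ decides this. \qed
\end{proof}

Adding a variable that provides a trivial solution is a standard device in
hardness proofs. General relations between detecting inconsistency and
inferring values are studied in \cite{BHHW,Bailleux}.

The statement in \cite{AMT} speaks of polynomial size, but its proof also uses
polynomial running time. With the definitions of Section~\ref{Background}, this
assumption cannot be removed. Given unlimited time, one could take the
translation of Theorem~\ref{Size} and add the clause $\{\lnot v,l\}$ for each of
the at most $2n$ literals $l$ with $Q\models l$. The result would have
polynomial size and both propagation properties.

\section{Conclusion}\label{Conclusion}

For $0\le b\le S$ and total modular translations, the correctness of the
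modular method comes down to comparing the error $|\sum a_il_i-b|$ with the
least common multiple of the moduli. One classical integral then gives the size
bound $O(n\log^2S)$. We have not examined how the choice of moduli affects unit
propagation on particular constraints, or the running time of SAT solvers.

\appendix
\section{Prime Moduli}\label{Primes}

Nothing above depends on this appendix. It shows that Lemma~\ref{Block} also
replaces the prime number theorem for the prime moduli of \cite{AMT}.

\begin{proposition}
Let $P_1<\cdots<P_m$ be the shortest initial segment of the primes whose
product exceeds $S$. As $S\to\infty$,
\[
 \sum_{i=1}^mP_i\le mP_m\le\Bigl(\frac{25}{32}+o(1)\Bigr)\log^2S .
\]
\end{proposition}

\begin{proof}
Let $K=2k+1$ be the least odd integer with $K\ge\frac54\log S$, and let
$L=\lcm(1,\dots,K)$. Every prime power dividing $L$ is at most $K$. In
particular, only primes up to $\sqrt K$ can divide $L$ more than once. With
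Lemma~\ref{Block}, this gives
\[
 2^{K-1}<L\le K^{\sqrt K}\prod_{p\le K}p ,
\]
where $p$ runs over primes. So the logarithm of the product exceeds
$K-1-\sqrt K\log K=(\frac54-o(1))\log S$, which is greater than $\log S$ for
large $S$. Hence $P_m\le K$. All primes but $2$ are odd and at least $3$, so
$m\le(K+1)/2$. Therefore
$mP_m\le K(K+1)/2=(\frac{25}{32}+o(1))\log^2S$. \qed
\end{proof}

The count in the proof of Theorem~\ref{Size} now applies with $W=\sum P_i$. For
$0\le b\le S$, the prime moduli thus give a total translation of size
$O(n\log^2S)$, with at most $n\log^2S$ auxiliary variables once $S$ is
sufficiently large.

\end{document}
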